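# Data Augmentation with an Unknown Symmetry Group

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Dobriban and Lee proved that data augmentation with a known symmetry group $G$ lowers the asymptotic covariance of empirical risk minimization from $\Sigma_0$ to an explicit matrix $\Sigma_G$. We remove the assumption that the group is known, or that any symmetry is present. Given a Lie group of candidate transforms, we construct one procedure that is asymptotically normal under their conditions on the loss, with no smoothness of the data distribution. Its covariance lies between $\Sigma_G$ and $\Sigma_0$, and exceeds $\Sigma_G$ by an explicit matrix whose rank is at most the dimension of the family of conjugates of $G$. For smooth losses, we show that this covariance is optimal and is attained by ordinary augmentation with a suitably learned group. Finally, among compact metrizable groups of candidates, such adaptation is possible exactly for Lie groups.

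**Keywords:** Data Augmentation, Empirical Risk Minimization, Symmetry Discovery, Semiparametric Efficiency, Lie Groups

## 1 Introduction

Many datasets have symmetries. A mirrored photograph is about as likely as the original, and a molecule may be imaged in any orientation. Data augmentation exploits this by training on transformed copies of the observations. Chen, Dobriban and Lee (2020) quantified the benefit. If the data distribution is invariant under a compact group $G$, then averaging the loss over $G$ replaces the gradient by its orbit average in the asymptotic covariance of the empirical risk minimizer (ERM).

Their theorem requires the user to supply a correct group. Often we only know a large group $K$ of candidates, such as all rotations or all affine maps. The true symmetries form an unknown subgroup, which may be trivial, finite or continuous, and which may have an unknown axis or center. A wrong group can make the estimator inconsistent. Even a $\sqrt n$-consistent group can be harmful. For instance, reflecting Gaussian data about their sample median and minimizing squared loss returns the median, whose asymptotic variance is $\pi/2$ times that of plain ERM.

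How much of the gain survives when the group must be learned? In this paper, we answer this question exactly. Our contributions are the following.

1. We give a procedure that turns the sample into a learned group and a set of positive weights. It does not depend on the loss (Section 3).

2. We prove a Bahadur representation and asymptotic normality with no invariance assumption (Section 4.1). The covariance $\Sigma_*$ is never worse than that of ERM. It equals the known-group covariance $\Sigma_G$ when $K$ is finite or abelian, or when $G$ is normal in $K$. In general, $\Sigma_*-\Sigma_G$ has rank at most the codimension of the normalizer of $G$, whatever the number of parameters.

3. We prove that $\Sigma_*$ cannot be improved, even by a method that is told $G$ up to conjugacy (Section 4.2).

4. We show that the Lie assumption is necessary for compact metrizable $K$ (Section 4.3).

5. We compute the cost of learning the group in examples (Section 5), and describe the effect of approximate invariance (Section 6).

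## 2 Some related work

**Theory of data augmentation.** Our starting point is the asymptotic normality theorem of Chen et al. (2020, Section 4.2.3). Huang, Orbanz and Austern (2022) obtain limit laws in high dimensions and without invariance, for transforms drawn independently of the data. Tahmasebi, Weber and Jegelka (2026) study the rates achieved by random subsets of a known group.

**Learning symmetries.** Benton et al. (2020) learn augmentations for neural networks. Christie and Aston (2024) prove adaptive rates for nonparametric regression under an unknown subgroup of a Lie group. Soleymani et al. (2026) match the known-group sample complexity for unknown subgroups of a finite group. These results concern rates. We obtain the limit law and the optimal constant for general losses, and at this precision learning the group has a cost. Our pilot step keeps the largest subgroup that passes a test, an idea used by Christie and Aston (2023) and by Sharon and Xu (2026).

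**Semiparametric efficiency.** Stone (1975) estimated a center of symmetry efficiently with no regularity conditions. Bickel (1982) and Bickel et al. (1993) treat elliptical and other group models in which the type of symmetry is given. Our bound is a projection onto a tangent space, as in their theory. Berthet et al. (2026) also study Lie transformation models with a given symmetry group. To our knowledge, it is new that one procedure attains all these bounds at once, for an arbitrary distribution, and that this property characterizes Lie groups.

**Reweighting and other tools.** Imposing moment restrictions through weights goes back to Deville and Särndal (1992) and Qin and Lawless (1994). Peng and Schick (2018) allow estimated constraints, and Wang and Peng (preprint) use a growing number of them to exploit a given symmetry. We regularize infinitely many constraints as in Carrasco and Florens (2000), and orthogonalize them in the manner of Neyman. We also use Gårding's smoothing on Lie groups, Huber's dual description of Fisher information, Hájek's argument for quadratic mean differentiability, and a category argument in the spirit of Putter and van Zwet (1996).

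## 3 Methodology for augmentation with an unknown group

### 3.1 Setup

Let $X_1,\dots,X_n$ be i.i.d. from a law $P$ on a Polish space $\mathcal X$. We write $Pf=\int f\,dP$, $P_n$ for the empirical measure, and $\mathbb G_n=\sqrt n(P_n-P)$. Suprema and minimizers over $\theta$ are taken to be measurable.

A known second countable Lie group $K$, possibly disconnected or finite, acts continuously on $\mathcal X$. Let $aP$ be the law of $aX$. The unknown symmetry group is
$$G=\{a\in K: aP=P\}.$$

**Assumption A (No escape to infinity).** If $Q_j\Rightarrow P$ and $a_jQ_j\Rightarrow P$ with $a_j\in K$, then $(a_j)$ has a convergent subsequence.

This holds for every $P$ if $K$ is compact. By tightness, it also holds for every $P$ if the action is proper, as for rigid motions. For the affine group of $\mathbb R^d$, it holds whenever $P$ is not concentrated on a hyperplane, by the convergence of types theorem (Billingsley, 1966). Taking $Q_j=P$ shows that the closed group $G$ is compact.

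For a compact subgroup $H$, let $\bar f^H(x)=\int_H f(hx)\,dh$, using Haar probability measure. The map $f\mapsto\bar f:=\bar f^G$ is the orthogonal projection of $L^2(P)$ onto the subspace $L^2_G$ of invariant functions.

Fix an inner product on the Lie algebra $\mathfrak k$ of $K$. For $\xi\in\mathfrak k$, put
$$D_\xi f(x)=\tfrac{d}{dt}f(e^{t\xi}x)\big|_{t=0},\qquad \bar\xi=\int_G \mathrm{Ad}_g\xi\,dg,\qquad G_\xi=e^\xi Ge^{-\xi}.$$

A path $P_t$ with densities $p_t$ is differentiable in quadratic mean (DQM) with score $s$ if $(\sqrt{p_t}-\sqrt{p_0})/t\to s\sqrt{p_0}/2$ in $L^2$. If the path $e^{t\xi}P$ is DQM, we call its score $s_\xi$ the *score of $\xi$*. We do not assume that any nonzero $\xi$ has a score.

### 3.2 Learning the augmentation

We compare distributions through a fixed feature map.

**Lemma 1 (Features).** *There is a continuous map $\Phi=(\Phi_j)_{j\ge1}:\mathcal X\to\ell^2$, depending only on the action, with the following properties.*

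1. *Each map $a\mapsto\Phi_j(ax)$ is smooth, and $|\Phi_j|,|D_\xi\Phi_j|,|D_\eta D_\xi\Phi_j|\le2^{-j-1}$ for all unit $\xi,\eta\in\mathfrak k$.*
2. *A finite signed measure $\mu$ with $\mu\Phi=0$ is zero. For probability measures, $Q_m\Phi\to Q\Phi$ if and only if $Q_m\Rightarrow Q$.*
3. *A function $s\in L^2(P)$ is the score of $\xi$ if and only if $P[D_\xi\Phi]=P[s\Phi]$. If this holds with $s=0$, then $e^{t\xi}P=P$ for all $t$.*

*Proof.* See Appendix A.1. ∎

Put $R_H=\Phi-\bar\Phi^H$, so that $\|R_H(x)\|\le1$ and $PR_G=0$. Let $\tau_n=n^{-2/5}$ and $\varepsilon_n=n^{-1/10}$. A superscript $+$ denotes the Moore–Penrose inverse.

**Algorithm 1 (Learned augmentation).**

1. *Pilot group.* Let $\mathcal A_n=\{a\in K:\|P_n(\Phi\circ a)-P_n\Phi\|<\tau_n\}$. Among the compact subgroups contained in $\mathcal A_n$, let $\hat G$ maximize first the dimension and then the number of components. Use the trivial group if there is no maximum. Put $\hat R=R_{\hat G}$.

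2. *Orthogonalization.* Let $\hat\pi$ be the orthogonal projection of $\mathfrak k$ whose kernel is the Lie algebra of the normalizer of $\hat G$. Define $\hat B:\mathfrak k\to\ell^2$ and $\hat Z:\mathcal X\to\ell^2$ by
$$\hat B\zeta=P_n[D_{\hat\pi\zeta}\hat R],\qquad \hat Z=(I-\hat B\hat B^+)\hat R.$$

3. *Weights.* With $\hat C=P_n[\hat Z\otimes\hat Z]$ and $\hat\lambda=(\hat C+\varepsilon_n)^{-1}P_n\hat Z$, put
$$w_i=1-\langle\hat\lambda,\hat Z(X_i)\rangle,\qquad \hat P_n=\frac1n\sum_{i=1}^n w_i\delta_{X_i}.$$

4. *Corrected group.* Put $\hat\zeta=\hat B^+\hat P_n\hat R$ and $\tilde G=e^{\hat\zeta}\hat Ge^{-\hat\zeta}$.

The weights push the symmetry residual $P_n\hat R$ toward zero, except in the directions that a small misalignment of $\hat G$ could explain. Since $\|P_n\hat R\|\le\tau_n$, we always have
$$|w_i-1|\le n^{-3/10},\tag{1}$$
so the weights are positive for $n\ge2$.

To choose $\hat G$ measurably, list a countable Hausdorff-dense set of compact subgroups for each dimension and number of components, and take the first maximizer in the combined list. This does not change the maximum, because $\mathcal A_n$ is open.

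We study the *reweighted ERM* and the *augmented ERM with the learned group*:
$$\hat\theta_n\in\arg\min_{\theta\in\Theta}\frac1n\sum_{i=1}^n w_iL(\theta,X_i),\qquad \tilde\theta_n\in\arg\min_{\theta\in\Theta}\frac1n\sum_{i=1}^n\int_{\tilde G}L(\theta,gX_i)\,dg.$$

## 4 Theoretical results under unknown invariance

### 4.1 Asymptotic normality

We use the conditions on the loss from Chen et al. (2020).

**Assumption B (Regularity of the loss).** The set $\Theta\subseteq\mathbb R^p$ is open, each $L(\theta,\cdot)$ is measurable, and:

1. $\inf_{|\theta-\theta_0|\ge\delta}PL(\theta,\cdot)>PL(\theta_0,\cdot)$ for every $\delta>0$.
2. $\sup_\theta|(P_n-P)L(\theta,\cdot)|\to0$ in probability.
3. For almost every $x$, $L(\cdot,x)$ is differentiable at $\theta_0$ and is $\dot L(x)$-Lipschitz on a fixed ball $|\theta-\theta_0|\le\delta_0$, where $\dot L\in L^2(P)$.
4. The risk has a second-order expansion at $\theta_0$ with nonsingular Hessian $V$.

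A learned group can move data outside the support of $P$, where Assumption B says nothing. For $\tilde\theta_n$ and for the lower bound, we therefore add the following.

**Assumption C (Smoothness along the action).** The set $\Theta$ is bounded. On a fixed neighborhood of $\bar\Theta\times\{\mathrm{id}\}$, the map $(\theta,a)\mapsto L(\theta,ax)$ is $C^2$ for every $x$. It and its derivatives up to order two are bounded there by $F(x)$, where $F\in L^2(P)$.

Let $\psi=-V^{-1}\nabla L(\theta_0,\cdot)$, which has mean zero. For a closed subgroup $H\subseteq G$, write $\Sigma_H=\mathrm{Cov}(\bar\psi^H)$. The two known asymptotic covariances are
$$\Sigma_0=\mathrm{Cov}(\psi)\quad\text{(plain ERM)},\qquad \Sigma_G=\mathrm{Cov}(\bar\psi)\quad\text{(augmentation with known }G).$$

Let $\mathfrak n$ be the Lie algebra of the normalizer of $G$. Then $q=\dim\mathfrak k-\dim\mathfrak n$ is the dimension of the family of conjugates of $G$. Define
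$$\mathcal S=\{s_\eta:\ \eta\in\mathfrak k\text{ has a score and }\bar\eta=0\}.$$

**Lemma 2 (Scores that move the group).** *Under Assumption A, $\mathcal S$ is a linear space of dimension at most $q$, orthogonal to $L^2_G$.*

*Proof.* See Appendix A.2. ∎

Choose an orthonormal basis $s_l=s_{\eta_l}$ of $\mathcal S$, with $\bar\eta_l=0$. The orthogonal projection onto $L^2_G\oplus\mathcal S$ is
$$\Pi f=\bar f+\sum_lP[fs_l]\,s_l .$$

**Theorem 3 (Asymptotic normality with an unknown group).** *Let $P$ be any law satisfying Assumption A.*

1. *For every $f\in L^2(P)$, we have $\sqrt n(\hat P_n-P)f=\mathbb G_n\Pi f+o_P(1)$.*
2. *Under Assumption B,*
$$\sqrt n(\hat\theta_n-\theta_0)=\frac1{\sqrt n}\sum_{i=1}^n\Pi\psi(X_i)+o_P(1)\Rightarrow\mathcal N(0,\Sigma_*),$$
*where*
$$\Sigma_*=\Sigma_G+\sum_lP[\psi s_l]\,P[\psi s_l]^\top .$$
3. *Under Assumptions B and C, the same representation holds for $\tilde\theta_n$.*
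4. *We have $\operatorname{rank}(\Sigma_*-\Sigma_G)\le q$. For every closed normal subgroup $N$ of $K$ contained in $G$,*
$$\Sigma_G\preceq\Sigma_*\preceq\Sigma_N\preceq\Sigma_0.$$

*Proof.* See Appendix A.3. ∎

**Interpretation.** If $K$ is finite or abelian, or $G$ is normal, then $q=0$. We then obtain the full gain of Chen et al. (2020) without knowing $G$. Their setting, for a Lie group, is the case $G=K$.

When $q>0$, the part of the gradient noise that looks like a change in the position of $G$ is not averaged out. For a correctly specified likelihood, $\Sigma_0=V^{-1}$, and part 4 gives $\operatorname{tr}(V\Sigma_*)\le\operatorname{tr}(V\Sigma_G)+q$. Thus learning the group costs at most $q$ effective parameters.

### 4.2 Optimality

Write $\theta(Q)$ for the risk minimizer under $Q$. A function $\ell\ge0$ is *bowl-shaped* if its sublevel sets are closed, convex and symmetric.

**Theorem 4 (The cost is unavoidable).** *Under Assumptions A–C, there is a family of DQM paths $P_{t,v}$ through $P$, indexed by their scores $v$, such that each $P_{t,v}$ is invariant under a conjugate of $G$ and the following hold.*

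1. *For every estimator $\check\theta_n$ and bowl-shaped $\ell$,*
$$\sup_{\mathcal I\text{ finite}}\liminf_n\max_{v\in\mathcal I}\ \mathbb E_{P_{1/\sqrt n,v}}\,\ell\big(\sqrt n\{\check\theta_n-\theta(P_{1/\sqrt n,v})\}\big)\ge\int\ell\,d\mathcal N(0,\Sigma_*).$$
*Both $\hat\theta_n$ and $\tilde\theta_n$ attain equality when $\ell$ is also bounded and continuous.*
2. *Let $u\in\mathbb R^p$ and $0\le\sigma^2<u^\top\Sigma_*u$. There are a path $P_t$ in the family and $t_0>0$ with the following property. If $\sqrt n\,u^\top\{\check\theta_n-\theta(P_t)\}$ has a limit law under $P_t$ for each $|t|<t_0$, then that law has second moment greater than $\sigma^2$ for almost every such $t$.*

*Along each path, the covariance of augmentation with the known conjugate of $G$ tends to $\Sigma_G$ as $t\to0$.*

*Proof.* See Appendix A.4. ∎

Hence, when $\Sigma_*\ne\Sigma_G$, no estimator matches known-group augmentation at all laws near $P$, even pointwise.

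### 4.3 Beyond Lie groups

The theorem for a known group allows any compact group. We now show that our restriction to Lie groups is necessary, already for estimating a mean $Pf$, which is ERM with the loss $(\theta-f(x))^2$.

Call an estimator $\check\theta_n$ of $Pf$ *adaptive* if, for every $P$,
$$\sqrt n(\check\theta_n-Pf)\Rightarrow\mathcal N(0,\sigma^2(P)),$$
where $\sigma^2(P)\le\mathrm{Var}_P(\bar f^N)$ for every closed normal subgroup $N$ of $K$ that preserves $P$.

**Theorem 5 (Adaptation characterizes Lie groups).** *Let a compact metrizable group $K$ act continuously and faithfully on $\mathcal X$. Every bounded Borel function $f$ admits an adaptive estimator if and only if $K$ is a Lie group.*

*Proof.* See Appendix A.5. ∎

## 5 Examples

**An unknown axis.** Let $K=O(d)$ with $d\ge2$. Let $P=\mathcal N(0,I+(\alpha-1)uu^\top)$, where $u$ is an unknown unit vector, $\alpha>0$ and $\alpha\neq1$. We estimate the covariance matrix with $L(\theta,x)=\|\theta-xx^\top\|_F^2/2$.

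In coordinates where $u$ is the first basis vector, $G=O(1)\times O(d-1)$, and $\mathcal S$ is spanned by $x_1x_j$ for $j\ge2$. Orbit averaging keeps $x_1^2$, removes the rest of the first row and column, and replaces the remaining block by the multiple of the identity with the same trace. The projection $\Pi$ restores the first row and column. Therefore
$$\operatorname{tr}\Sigma_G=2\alpha^2+2,\qquad \operatorname{tr}\Sigma_*=2\alpha^2+2+2\alpha(d-1),\qquad \operatorname{tr}\Sigma_0=2\alpha^2+(2\alpha+d)(d-1).$$
Learning the symmetry reduces the error from order $d^2/n$ to order $d/n$. The known-group order $1/n$ is out of reach.

**An unknown center.** Let $K$ be the isometry group of $\mathbb R$, and let $P$ be symmetric about $\theta_0$. Take $L(\theta,x)=\sqrt{1+(x-\theta)^2}-\sqrt{1+x^2}$ on a bounded interval $\Theta$. Here $\bar\psi=0$. If translation has a score $s$, then $P[\psi s]=P\psi'=1$, so $\Sigma_*=1/Ps^2$. Otherwise $\Sigma_*=0$. This recovers the theorem of Stone (1975), with a procedure that was not told that $P$ is symmetric.

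## 6 Extension to approximate invariance

Augmenting with a fixed group that does not preserve $P$ can create a bias that persists as $n\to\infty$ (Chen et al., 2020, Section 6). Theorem 3 has no such term, since it applies with whatever exact symmetries $P$ has. Violations of size $n^{-1/2}$ behave as follows.

**Corollary 6 (Local violations).** *Under Assumptions A and B, let $P_t$ be any DQM path through $P$ with score $v$, such that $\theta(P_t)=\theta_0+tP[\psi v]+o(t)$. Under $P_{1/\sqrt n}$,*
$$\sqrt n\{\hat\theta_n-\theta(P_{1/\sqrt n})\}\Rightarrow\mathcal N\big(-P[\psi\,(v-\Pi v)],\ \Sigma_*\big).$$
*Under Assumption C, the same holds for $\tilde\theta_n$.*

*Proof.* By Theorem 3 and Le Cam's third lemma, $\sqrt n(\hat\theta_n-\theta_0)\Rightarrow\mathcal N(P[v\,\Pi\psi],\Sigma_*)$. Subtract $P[\psi v]$ and use that $\Pi$ is self-adjoint. ∎

Thus the convergence in Theorem 3 holds for each fixed $P$, but is not uniform near laws whose symmetry is slightly broken. Our results are also purely statistical: we make no claim about the running time of the search over subgroups.

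## Appendix A. Proofs for results under unknown invariance

We abbreviate van der Vaart (1998) as vdV, and van der Vaart and Wellner (1996) as vdVW. Constants $c$ do not depend on $n$. We use three standard facts.

**(F1)** If $P_t$ is DQM with score $s$ and $P_tf^2$ is bounded near $t=0$, then $\frac d{dt}P_tf|_{t=0}=P[sf]$. Indeed, $(P_t-P)f/t$ is the inner product of $(\sqrt{p_t}-\sqrt{p_0})/t$, which converges in norm, with $f(\sqrt{p_t}+\sqrt{p_0})$, which converges weakly.

**(F2)** For a class with envelope $F$ and $L^2(P)$ bracketing numbers $N(r)$, we have $\mathbb E\sup_f|\mathbb G_nf|\le c\int_0^{\|F\|_2}\sqrt{1+\log N(r)}\,dr$ (vdV, Corollary 19.35). If the class is indexed by a ball of radius $\delta$ in $\mathbb R^k$ and is Lipschitz in the index with a square-integrable constant, then $N(r)\le(1+c\delta/r)^k$ (vdV, Example 19.7).

**(F3)** Suppose a separable process vanishes at one index, and its increments have subexponential Orlicz norm at most $c$ times a semimetric. Let the semimetric have diameter $\Delta$ and packing numbers $N(r)$. Then the expected supremum of the absolute value of the process is at most $c\int_0^\Delta\log(1+N(r))\,dr$ (vdVW, Corollary 2.2.5).

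### A.1 Proof of Lemma 1

Embed $\mathcal X$ in the Hilbert cube, and restrict to $\mathcal X$ a dense sequence of continuous functions on the cube. This gives bounded continuous functions $u_i$ that determine weak convergence and separate finite signed measures.

For $\rho\in C_c^\infty(K)$, put $u^\rho(x)=\int\rho(k)u(kx)\,dk$, using right Haar measure. Then
$$u^\rho\circ a=u^{\rho(\cdot\,a^{-1})},\qquad D_\xi u^\rho=u^{\partial_\xi\rho},\qquad\text{where }\ \partial_\xi\rho(k)=\tfrac d{dt}\rho(ke^{-t\xi})|_{t=0}.$$
So $u_i^\rho$ is continuous and is smooth along the action, with bounded derivatives of each order.

Choose a countable set $\mathcal D\subset C_c^\infty(K)$ that contains an approximate identity and is dense for the norm $\|\rho\|_1+\sup_{|\xi|\le1}\|\partial_\xi\rho\|_1$. Enumerate the functions $u_i^\rho$ with $\rho\in\mathcal D$, and multiply them by small positive constants so that part 1 holds. These are the $\Phi_j$.

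For part 2, if $\mu\Phi=0$, then passing along the approximate identity gives $\mu u_i=0$ for all $i$, so $\mu=0$. Next suppose $Q_m\Phi\to Q\Phi$. Fix a probability density $\rho\in\mathcal D$. The laws of $kX$, with $k\sim\rho$ independent of $X\sim Q_m$, converge weakly and so are tight. Since $\rho$ has compact support, $(Q_m)$ is tight. Each limit point has the same $\Phi$-mean as $Q$, and hence equals $Q$. The converse follows from the summable bounds in part 1.

For part 3, necessity follows from (F1). Conversely, suppose $P[D_\xi\Phi]=P[s\Phi]$. By density, $P[D_\xi u_i^\rho]=P[su_i^\rho]$ for all $\rho\in C_c^\infty(K)$. Applying this to translates of $\rho$ gives
$$\tfrac d{dr}P[u_i^\rho\circ e^{r\xi}]=P[s\cdot u_i^\rho\circ e^{r\xi}].$$
Integrate in $r$ and pass along the approximate identity. With $P_t=e^{t\xi}P$ and $s^{(r)}=s\circ e^{-r\xi}$, we obtain the identity of signed measures
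$$P_t-P=\int_0^ts^{(r)}P_r\,dr.\tag{2}$$
This proves the claim for $s=0$.

In general, (2) shows that $P_t$ is continuous in total variation, so a mixture $\nu$ of the $P_t$ with $t$ rational dominates the path. By (2) and Fubini's theorem, we can choose densities such that, for $\nu$-almost every $x$, the map $t\mapsto p_t(x)$ is nonnegative and locally absolutely continuous with derivative $s^{(t)}p_t$. Apply the chain rule to $\sqrt{p_t+\epsilon}$ and let $\epsilon\downarrow0$. This gives
$$\sqrt{p_t}-\sqrt{p_0}=\frac12\int_0^ts^{(r)}\sqrt{p_r}\,dr .$$
The integrand has constant norm $\|s\|_2$ in $L^2(\nu)$, which justifies the limit and makes this a Bochner integral. By Lebesgue's differentiation theorem, the path is DQM at some $r$, with score $s^{(r)}$. The bijection $e^{-r\xi}$ carries $P_{r+t}$ to $P_t$. Hence the path is DQM at $0$ with score $s$. ∎

### A.2 Proof of Lemma 2

Write $R=R_G$, $J\xi=P[D_\xi\Phi]$ and $B\xi=P[D_\xi R]$. Since $ge^{t\xi}=e^{t\mathrm{Ad}_g\xi}g$ and $P$ is $G$-invariant,
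$$P[D_\xi\bar\Phi]=J\bar\xi,\qquad B\xi=J(\xi-\bar\xi).\tag{3}$$
By Lemma 1, $\ker J$ is the Lie algebra $\mathfrak g$ of $G$.

We claim that $\ker B=\mathfrak n$. The element $e^{t\bar\xi}$ commutes with $G$, so $\bar\xi\in\mathfrak n$. Thus $\xi-\bar\xi\in\mathfrak g$ implies $\xi\in\mathfrak n$. Conversely, if $\xi\in\mathfrak n$ and $g\in G$, then $e^{t\xi}ge^{-t\xi}g^{-1}\in G$. Differentiating gives $\xi-\mathrm{Ad}_g\xi\in\mathfrak g$, and averaging gives $\xi-\bar\xi\in\mathfrak g$. So $B$ has rank $q$, and its range is $\{J\eta:\bar\eta=0\}$.

By part 3 of Lemma 1,
$$\mathcal S=\{s\in L^2(P):P[s\Phi]\in\operatorname{ran}B\}.\tag{4}$$
The map $s\mapsto P[s\Phi]$ is linear and injective, so $\mathcal S$ is linear and $\dim\mathcal S\le q$. If $s=s_\eta$ with $\bar\eta=0$, then (F1) and (3) give $P[\bar s\Phi]=P[s\bar\Phi]=J\bar\eta=0$. Hence $\bar s=0$. ∎

### A.3 Proof of Theorem 3

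**Step 1: the pilot group.** By (F2) and Lemma 1, $\mathbb E\sup_{g\in G}|\mathbb G_n(\Phi_j\circ g)|\le c2^{-j}$. Summing over $j$ and using $\sqrt n\tau_n\to\infty$, we get $G\subset\mathcal A_n$ with probability tending to one.

For any open $W\supset G$, almost surely $\mathcal A_n\subset W$ for large $n$. To see this, work on the almost sure event $P_n\Rightarrow P$, and suppose $a_n\in\mathcal A_n\setminus W$ along a subsequence. Lemma 1 gives $a_nP_n\Rightarrow P$. By Assumption A, a further subsequence converges to some $a\notin W$. Continuity of the action gives $aP=P$, a contradiction.

We now use the theorem of Montgomery and Zippin (1942; 1955, Section 5.3). For a compact subgroup $G$ of a Lie group and a neighborhood $U$ of the identity, there is an open $W\supset G$ such that every compact subgroup contained in $W$ lies in $aGa^{-1}$ for some $a\in U$.

On the event $G\subset\mathcal A_n\subset W$, the maximum in Algorithm 1 is therefore attained by $G$. So $\hat G$ is a closed subgroup of some $aGa^{-1}$ with the same dimension and number of components, and hence $\hat G=aGa^{-1}$. Every $a$ near the identity can be written as $e^\xi e^\zeta$ with small $\xi\in\mathfrak n^\perp$ and $\zeta\in\mathfrak n$. Thus, with probability tending to one,
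$$\hat G=G_{\hat\xi},\qquad\hat\xi\in\mathfrak n^\perp,\qquad\hat\xi=o_P(1).$$

The identity $e^\xi ge^{-\xi}=e^\xi e^{-\mathrm{Ad}_g\xi}g$ gives
$$\tfrac d{dt}P\bar f^{\,G_{t\xi}}\big|_{t=0}=P[D_{\xi-\bar\xi}f]\tag{5}$$
for $f=\Phi$, and also for $f=\nabla L(\theta_0,\cdot)$ under Assumption C. By Lemma 1, (3) and (5), we have uniformly in $x$
$$R_{G_\xi}(x)=R(x)+\dot R(x)\xi+O(|\xi|^2),\qquad \sup_x\|\dot R(x)\|<\infty,\qquad P\dot R=-B.\tag{6}$$
Now $\|P_n\hat R\|\le\tau_n$ and $P_nR=O_P(n^{-1/2})$, and $B$ is injective on $\mathfrak n^\perp$. So (6) yields
$$\hat\xi=O_P(\tau_n),\qquad P_n\hat R=P_nR-B\hat\xi+O_P(\tau_n^2).\tag{7}$$

**Step 2: the weights.** Let $\pi$ be the projection onto $\mathfrak n^\perp$. The kernel of $\hat\pi$ is $\mathrm{Ad}_{e^{\hat\xi}}\mathfrak n$, so $\hat\pi-\pi=O_P(\tau_n)$. Since $B=B\pi$, the second derivative bounds in Lemma 1 give $\hat B-B=O_P(\tau_n)$.

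The matrix $B^*B+I-\pi$ is invertible. Hence, with probability tending to one,
$$\hat B^+=(\hat B^*\hat B+I-\hat\pi)^{-1}\hat B^*=B^++O_P(\tau_n).$$
Put $Z=(I-BB^+)R$ and $C=P[Z\otimes Z]$. Then $PZ=0$ and $\|Z\|\le1$. The projection $I-BB^+$ annihilates the term $B\hat\xi$ in (7). Therefore
$$\sup_x\|\hat Z(x)-Z(x)\|=O_P(\tau_n),\qquad\|\hat C-C\|=O_P(\tau_n),\qquad P_n\hat Z=P_nZ+O_P(\tau_n^2).$$

Let $\lambda_n=(C+\varepsilon_n)^{-1}P_nZ$, so that $\|\lambda_n\|=O_P(n^{-2/5})$. The resolvent identity gives
$$\|\hat\lambda-\lambda_n\|=O_P\big(\tau_n^2\varepsilon_n^{-1}+\tau_nn^{-1/2}\varepsilon_n^{-2}\big)=O_P(n^{-7/10}).$$
It follows that
$$\kappa_n:=\sqrt n\,\sup_x\big|\langle\hat\lambda,\hat Z(x)\rangle-\langle\lambda_n,Z(x)\rangle\big|=o_P(1).$$

**Step 3: proof of part 1.** Define $T:\ell^2\to L^2(P)$ by $Tz=\langle z,Z(\cdot)\rangle$. Then $T^*f=P[fZ]$ and $T^*T=C$. Since $P[fR]=P[(f-\bar f)\Phi]$, equation (4) shows that $T^*f=0$ if and only if $f-\bar f\in\mathcal S$. Thus $\ker T^*=L^2_G\oplus\mathcal S$. By the spectral theorem, the operators
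$$\Gamma_n=T(C+\varepsilon_n)^{-1}T^*=TT^*(TT^*+\varepsilon_n)^{-1}$$
are contractions on $L^2(P)$ that converge strongly to $I-\Pi$.

Write $\mathbb W_n=\sqrt n(\hat P_n-P)$. Since $\sqrt n\langle\lambda_n,P[fZ]\rangle=\mathbb G_n\Gamma_nf$, we have for all $f\in L^2(P)$
$$\big|\mathbb W_nf-\mathbb G_n(f-\Gamma_nf)\big|\le\|\lambda_n\|\,\|\mathbb G_n(fR)\|+\kappa_nP_n|f|.\tag{8}$$
For fixed $f$, the right side is $o_P(1)$, because $\mathbb E\|\mathbb G_n(fR)\|^2\le Pf^2$. Also $f-\Gamma_nf\to\Pi f$ in $L^2(P)$. This proves part 1.

**Step 4: consistency of $\hat\theta_n$.** Let
$$F_0(x)=\sup_\theta|L(\theta,x)-PL(\theta,\cdot)|,\qquad S_k=k\sup_\theta|(P_k-P)L(\theta,\cdot)|.$$
Then $F_0(X_k)\le S_k+S_{k-1}$ and $S_k=o_P(k)$. So $F_0$ is almost surely finite, and $\max_{k\le n}\Pr(S_k>n/4)\to0$. Ottaviani's inequality (vdVW, Proposition A.1.1) gives
$$\Pr\Big(\max_{k\le n}S_k>n/2\Big)\le\frac{\Pr(S_n>n/4)}{1-\max_{k\le n}\Pr(S_k>n/4)}\to0.$$
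Hence $\Pr(\max_{i\le n}F_0(X_i)>n)\to0$, that is, $nP(F_0>n)\to0$. Thus $P\min(F_0,n)=O(\log n)$ and $P_nF_0=O_P(\log n)$. By (1),
$$\sup_\theta\big|\hat P_nL(\theta,\cdot)-(\hat P_n1)\,PL(\theta,\cdot)\big|\le S_n/n+n^{-3/10}P_nF_0=o_P(1).$$
Since $\hat P_n1\to1$ and $\theta_0$ is well separated, $\hat\theta_n\to\theta_0$ in probability.

**Step 5: proof of part 2.** Let
$$m_\theta=L(\theta,\cdot)-L(\theta_0,\cdot)-(\theta-\theta_0)^\top\nabla L(\theta_0,\cdot),\qquad F_\delta=\sup_{|\theta-\theta_0|\le\delta}|m_\theta|\quad(0<\delta\le\delta_0).$$
The class $m_\theta$ is $2\dot L$-Lipschitz in $\theta$, and $\|F_\delta\|_2=o(\delta)$ by dominated convergence. By (8), with probability tending to one, for all $f$,
$$|\mathbb W_nf|\le Y_n(f):=|\mathbb G_nf|+\sum_j|\mathbb G_n(fR_j)|+|\mathbb G_n\Gamma_nf|+P_n|f|.$$

We bound the four terms uniformly over $f=m_\theta$. The first two are controlled by (F2), since the coordinates of $R$ satisfy $\sum_j\|R_j\|_\infty\le1$. The last is at most $P_nF_\delta$. For the third,
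$$\|\Gamma_nf\|_2\le\|f\|_2,\qquad\|\Gamma_nf\|_\infty\le\varepsilon_n^{-1}\|f\|_2\le\sqrt n\,\|f\|_2.$$
By Bernstein's inequality, $\mathbb G_n\Gamma_nf$ has subexponential norm at most $c\|f\|_2$, so (F3) applies. Altogether,
$$\mathbb E\sup_{|\theta-\theta_0|\le\delta}Y_n(m_\theta)\le c\int_0^{2\|F_\delta\|_2}\{1+\log(1+c\delta/r)\}\,dr=:\delta\gamma(\delta),$$
where $\gamma$ is bounded and $\gamma(\delta)\to0$ as $\delta\to0$.

Put $h=\sqrt n(\theta-\theta_0)$. Splitting into $|h|\le1$ and the shells $2^{j-1}<|h|\le2^j$ gives
$$\mathbb E\sup_{|\theta-\theta_0|\le\delta_0}\frac{\sqrt n\,Y_n(m_\theta)}{1+|h|^2}\le4\sum_{j\ge0}2^{-j}\gamma\big(\min\{2^jn^{-1/2},\delta_0\}\big)\to0.$$
Consequently, for any random $\theta$ tending to $\theta_0$ in probability,
$$n\hat P_n\{L(\theta,\cdot)-L(\theta_0,\cdot)\}=\tfrac12h^\top Vh-h^\top Vh_n+o_P(1+|h|^2),\qquad h_n:=\mathbb W_n\psi.$$
By part 1, $h_n=\mathbb G_n\Pi\psi+o_P(1)=O_P(1)$. Comparing the criterion at $\hat h=\sqrt n(\hat\theta_n-\theta_0)$ and at $h_n$ gives
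$$(\hat h-h_n)^\top V(\hat h-h_n)\le o_P(1+|\hat h-h_n|^2).$$
The matrix $V$ is positive definite, so $\hat h=h_n+o_P(1)$. The central limit theorem and Lemma 2 give the limit law and the formula for $\Sigma_*$.

**Step 6: proof of part 3.** By (1), (6) and (7),
$$\hat P_n\hat R=\hat P_nR-B\hat\xi+O_P(n^{-7/10}),\qquad\|\hat P_n\hat R\|\le2n^{-3/10}.$$
Multiplying by $\hat B^+=B^++O_P(\tau_n)$ gives $\hat\zeta+\hat\xi=\hat P_n(B^+R)+o_P(n^{-1/2})$.

The function $B^+R$ is bounded, takes values in $\mathfrak k$, and has orbit average zero. Also $P[s_lR]=P[s_l\Phi]=B\eta_l$. So $\Pi(B^+R)=\sum_l(\pi\eta_l)s_l$, and part 1 gives
$$\hat\zeta+\hat\xi=\pi\xi_n+o_P(n^{-1/2}),\qquad\xi_n:=\sum_l\eta_l\,P_ns_l .$$
Define $\tilde\xi$ by $e^{\tilde\xi}=e^{\hat\zeta}e^{\hat\xi}e^{\xi_n-\pi\xi_n}$. The last factor normalizes $G$, and all three exponents are $O_P(\tau_n)$. Hence, with probability tending to one,
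$$\tilde G=G_{\tilde\xi},\qquad\tilde\xi=\xi_n+o_P(n^{-1/2}).\tag{9}$$

Let $M_n(\theta,\xi)=P_n\int_GL(\theta,e^\xi ge^{-\xi}\,\cdot)\,dg$. Under Assumption C, the integral and its first two derivatives are continuous in $(\theta,\xi)$ and dominated by $c\bar F$, almost surely. So $M_n$ and its derivatives obey the uniform law of large numbers for $\theta\in\bar\Theta$ and small $\xi$. It follows that $\tilde\theta_n$ is consistent.

Expanding the equation $\nabla_\theta M_n(\tilde\theta_n,\tilde\xi)=0$ about $(\theta_0,0)$ and using (5), we get
$$(I+o_P(1))(\tilde\theta_n-\theta_0)=P_n\bar\psi+\sum_lP[D_{\eta_l}\psi]\,P_ns_l+o_P(n^{-1/2}),$$
where we used (9) and $\bar\eta_l=0$. By (F1), $P[D_{\eta_l}\psi]=P[\psi s_l]$. The right side is therefore $P_n\Pi\psi+o_P(n^{-1/2})$.

**Step 7: proof of part 4.** The rank bound and $\Sigma_G\preceq\Sigma_*$ follow from Lemma 2. If $N\subset G$ is normal in $K$, then every $e^{t\eta}P$ is $N$-invariant. By (F1), each score is orthogonal to $f-\bar f^N$ for all bounded $f$, and so lies in $L^2_N$. Thus $L^2_G\oplus\mathcal S\subset L^2_N\subset L^2(P)$. Projecting $u^\top\psi$ onto these nested spaces, for each $u\in\mathbb R^p$, gives the remaining inequalities. ∎

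### A.4 Proof of Theorem 4

Let $\mathcal B$ be the linear span of the functions $\bar\Phi_j-P\bar\Phi_j$. By part 2 of Lemma 1, the $\Phi_j$ span a dense subspace of $L^2(P)$. So $\mathcal B+\mathcal S$ is dense in the mean-zero part of $L^2_G\oplus\mathcal S$. For $v=b+s_\eta$ in this space and small $t$, put
$$P_t=P_{t,v}=e^{t\eta}\big((1+tb)P\big).$$
This law is $G_{t\eta}$-invariant.

Its density is $(1+tb\circ e^{-t\eta})p_t$, where $p_t$ is the density of $e^{t\eta}P$. The latter path is DQM at every $t$, by translation, and $b$, $D_\eta b$ and $D_\eta^2b$ are bounded. By the product rule, $P_t$ is DQM at every small $t$, with score
$$\Big(s_\eta+\frac{b-tD_\eta b}{1+tb}\Big)\circ e^{-t\eta}.$$
The score at $0$ is $v$, and the Fisher information $I_t$ is continuous in $t$.

The risk $P[(1+tb)L(\theta,e^{t\eta}\cdot)]$ is $C^2$ in $(\theta,t)$, and converges uniformly in $\theta$ to $PL(\theta,\cdot)$ as $t\to0$. By separation and the implicit function theorem, its minimizer $\theta_t$ is unique and $C^1$ for small $t$. By (F1),
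$$\dot\theta_0=P[b\psi]+P[D_\eta\psi]=P[v\psi]=P[v\,\Pi\psi].$$

We apply the local asymptotic minimax theorem (vdV, Theorem 25.21). It states that if the scores form a linear space, and the parameter has derivative $P[v\varphi]$ with $\varphi$ in the closure of that space, then the inequality in part 1 holds with covariance $P[\varphi\varphi^\top]$. Here $\varphi=\Pi\psi$. Attainment follows from Corollary 6, since $\Pi v=v$.

For part 2, choose $v$ so close to $u^\top\Pi\psi$ that $(u^\top\dot\theta_0)^2/I_0>\sigma^2$. By continuity, $I_t>0$ and $(u^\top\dot\theta_t)^2/I_t>\sigma^2$ on some interval $|t|<t_0$. The almost everywhere convolution theorem (vdV, Theorem 8.9) applies to an everywhere DQM model with positive information, a differentiable parameter, and an estimator with a limit law at every $t$. It states that, for almost every $t$, the limit law is the convolution of $\mathcal N(0,(u^\top\dot\theta_t)^2/I_t)$ with a probability measure. This proves part 2.

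Finally, let $V_t$ be the Hessian of the risk at $\theta_t$, and let $a_t(x)=\int_G\nabla L(\theta_t,e^{t\eta}gx)\,dg$. The known-group covariance at $P_t$ is $V_t^{-1}P[(1+tb)a_ta_t^\top]V_t^{-1}$. It tends to $\Sigma_G$ by dominated convergence. ∎

### A.5 Proof of Theorem 5

If $K$ is a Lie group, then $\hat P_nf$ is adaptive, by part 1 of Theorem 3 and Step 7 of its proof.

Suppose $K$ is not a Lie group. By the Peter–Weyl theorem, there are closed normal subgroups $N_1\supset N_2\supset\cdots$ with trivial intersection such that each $K/N_j$ is a Lie group. No $N_j$ is trivial. By compactness, every neighborhood of the identity contains some $N_j$.

Let $\nu$ be a mixture, with positive weights, of the uniform laws on the orbits of a dense sequence of points. It is $K$-invariant and has full support. Let $f:\mathcal X\to[0,1]$ be a Borel injection. A nonidentity element of $N_j$ moves every point of some nonempty open set, and so changes $f$ on a set of positive $\nu$-measure. Hence $f\ne\bar f^{N_j}$ in $L^2(\nu)$ for every $j$.

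Suppose $\check\theta_n$ is adaptive for $f$. Let $\mathcal Q$ be the complete metric space of laws $Q\ll\nu$ under total variation. For $m\ge1$, put
$$E_m=\big\{Q\in\mathcal Q:\ Q^n(\sqrt n\,|\check\theta_n-Qf|\le m)\ge1/2\text{ for all }n\big\}.$$
These sets are closed, because $Q^n$ and $Qf$ are continuous in $Q$ and the inner inequality is not strict. They cover $\mathcal Q$ by tightness. By Baire's theorem, some $E_m$ has nonempty interior.

Laws with a positive density that is $N_j$-invariant for some $j$ are dense in $\mathcal Q$. Indeed, positive bounded continuous densities are dense, and their $N_j$-averages converge to them boundedly. Choose such a law $P$ in the interior of $E_m$. Adaptivity gives
$$\sigma^2(P)\le\mathrm{Var}_P(\bar f^{N_j})<\mathrm{Var}_P(f)=:\beta^2.$$

Fix $\sigma$ with $\sigma(P)<\sigma<\beta$, and let $h>m/\beta^2$. The laws
$$Q_n=\{1+h(f-Pf)/\sqrt n\}P$$
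lie in $E_m$ for large $n$, and $Q_nf=Pf+h\beta^2/\sqrt n$. Consider the test that rejects $P$ when $\sqrt n(\check\theta_n-Pf)\ge h\beta^2-m$. For large $n$, its power against $Q_n$ is at least $1/2$. Its limiting size is at most $\Pr\{\mathcal N(0,1)\ge(h\beta^2-m)/\sigma\}$.

The log-likelihood ratio of $Q_n^n$ to $P^n$ converges under $P$ to $\mathcal N(-h^2\beta^2/2,h^2\beta^2)$. By the Neyman–Pearson lemma, power $1/2$ requires limiting size at least $\Pr\{\mathcal N(0,1)\ge h\beta\}$. Hence $h\beta(\beta-\sigma)\le m$. This fails for large $h$, a contradiction. ∎

## References

G. Benton, M. Finzi, P. Izmailov and A. G. Wilson. Learning invariances in neural networks from training data. *NeurIPS*, 2020.

Q. Berthet, P. Bartlett, R. Elie and Y.-H. Wu. Statistical geometry of group actions: symmetry, transport, estimation. arXiv:2611.10111, 2026.

P. J. Bickel. On adaptive estimation. *Annals of Statistics*, 10, 1982.

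P. J. Bickel, C. A. J. Klaassen, Y. Ritov and J. A. Wellner. *Efficient and Adaptive Estimation for Semiparametric Models*. Johns Hopkins University Press, 1993.

P. Billingsley. Convergence of types in k-space. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 5, 1966.

M. Carrasco and J.-P. Florens. Generalization of GMM to a continuum of moment conditions. *Econometric Theory*, 16, 2000.

S. Chen, E. Dobriban and J. H. Lee. A group-theoretic framework for data augmentation. *JMLR*, 21, 2020. arXiv:1907.10905.

L. G. Christie and J. A. D. Aston. Estimating maximal symmetries of regression functions via subgroup lattices. arXiv:2303.13616, 2023.

L. G. Christie and J. A. D. Aston. Symmetry: a general structure in nonparametric regression. arXiv:2404.12943, 2024.

J.-C. Deville and C.-E. Särndal. Calibration estimators in survey sampling. *JASA*, 87, 1992.

K. H. Huang, P. Orbanz and M. Austern. Gaussian and non-Gaussian universality of data augmentation. arXiv:2202.09134, 2022.

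D. Montgomery and L. Zippin. A theorem on Lie groups. *Bulletin of the AMS*, 48, 1942.

D. Montgomery and L. Zippin. *Topological Transformation Groups*. Interscience, 1955.

H. Peng and A. Schick. Maximum empirical likelihood estimation and related topics. *Electronic Journal of Statistics*, 12, 2018.

H. Putter and W. R. van Zwet. Resampling: consistency of substitution estimators. *Annals of Statistics*, 24, 1996.

J. Qin and J. Lawless. Empirical likelihood and general estimating equations. *Annals of Statistics*, 22, 1994.

N. Sharon and S. Xu. Distribution-free symmetry detection in multi-reference alignment at low SNR. arXiv:2611.11872, 2026.

A. Soleymani, B. Tahmasebi, P. Jaillet and S. Jegelka. Efficient learning and symmetry discovery under exact invariances. arXiv:2609.07031, 2026.

C. J. Stone. Adaptive maximum likelihood estimators of a location parameter. *Annals of Statistics*, 3, 1975.

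B. Tahmasebi, M. Weber and S. Jegelka. Data augmentation: a Fourier analysis perspective. arXiv:2606.24418, 2026.

A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

S. Wang and H. Peng. Maximum empirical likelihood estimation of linear functionals of a probability measure with infinitely many constraints. Preprint.
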